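# How small can the embedding error be? Keyword additive models for descriptions with independent words

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss amounts can be predicted from claim descriptions by an additive model in $s$ covariates, each the largest cosine similarity between a keyword and the words of the description. Existing theory controls the estimation error of this model and leaves its embedding error unquantified. In this paper, we bound that error from below, for all embeddings, keywords and component functions at once, when words occur independently with probabilities at most $1/2$. Suppose the mean response is a polynomial of degree $r$ in the word indicators, whose top-order part has variance $V$ and coefficients bounded by one. If $s\ge V$ and the words are rare enough relative to $s/V$, the mean squared error is at least $V\exp\{-K\log^2(8s/V)\}$ for $r=1$, and at least $c_rV(V/s)^{r/(r-1)}$ for $r\ge2$. If the polynomial is a pure interaction of order $r$, at most $4^rs$ of its variance can be explained. We then consider products of $r$ scores on disjoint topics, each with variance comparable to the expected description length. For these we construct embeddings that attain all three bounds up to constants, which for $r=1$ include the constant in the exponent.

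**Keywords:** Approximation error; Cosine similarity; Generalised additive models; Loss modelling; Lower bounds; Max pooling; Word embedding

## 1. Introduction

When a claim is first reported, much of what is known about its size is contained in a few sentences of text. Lee et al. (2020) turned such a description into covariates by recording, for each keyword, its largest cosine similarity with a word of the description. Manski et al. (2021) automated the choice of keywords with a three-stage estimator for a high-dimensional generalised additive model (GAM). Building on Huang et al. (2010) and Yang & Maiti (2020), they gave a convergence rate for the fitted functions.

Their discussion splits the prediction error into an estimation error, a random error and an embedding error $\varepsilon^2_{\rm embed}$. The convergence rate addresses the first term. The last is attributed to the embedding algorithm and is not analysed. An actuary may therefore hope that a better embedding, perhaps one trained on the claims themselves, would make it negligible. We ask how small it can be made with a given number of keywords.

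The closest work concerns max-pooling networks for sets. Wagstaff et al. (2022) showed that exact continuous representation of all set functions requires as many pooled features as there are elements. Bueno & Hylton (2021) showed that such networks generally cannot approximate averages uniformly over sets of unbounded size. More recently, Syed et al. (2026) improved the dimension bounds for sum pooling, and Jayaram et al. (2026) bounded the cost of replacing a maximum inner product by a single inner product. These results concern worst-case inputs or exact representation. To our knowledge, no mean squared error rate in the number of keywords was known for the additive model. The difficulty is that its components may be arbitrarily large and may cancel one another.

Such cancellation does improve the rate. Let the words occur independently, and let the target be a product of $r$ centred word counts on disjoint topics, each with mean count $L\ge1$. We show that the best achievable $R^2$ is of order $s/L^r$ when $2^r\le s\le L^r$. For larger $s$, as long as the words remain rare in the sense of condition (4) below,

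$$
1-R^2\asymp (L^r/s)^{r/(r-1)}\quad(r\ge2),\qquad\quad 1-R^2=\exp\{-\Theta(\log^2(s/L))+O(1)\}\quad(r=1).
$$

The lower bounds hold for every embedding, in any dimension. The upper bounds use an embedding built for the purpose. Under the same conditions, covariates that only indicate whether some word from a list is present cannot improve on the order $L^r/s$. This includes the hashed indicators used for counting by Whang et al. (1990).

The paper is arranged as follows. Section 2 describes the model for the descriptions. Section 3.1 defines the embedding error, and sections 3.2 and 3.3 outline the lower bounds and the construction. Section 4 applies them to topic interactions. Section 5 discusses the implications, and section 6 concludes. The Appendix contains the theorems and their proofs.

## 2. Descriptions and Pre-processing

Let $\mathcal W$ be a vocabulary of $p$ words. The covariates ignore word order and repetition, so a description is a set $D\subseteq\mathcal W$. Write $x_w=1\{w\in D\}$.

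**Assumption 1.** The $x_w$ are independent, with $\pi_w=\mathbb P(w\in D)\in(0,1/2]$.

An embedding assigns a non-zero vector $e(w)\in\mathbb R^q$ to each word. For keyword vectors $a_1,\dots,a_s$, the covariates are

$$
X_j(D)=\max_{w\in D}\frac{a_j\cdot e(w)}{\|a_j\|_2\,\|e(w)\|_2},\qquad X_j(\emptyset)=0. \tag{1}
$$

Any non-zero vectors may serve as keywords. The lower bounds therefore cover keywords taken from the vocabulary. They also cover any cut-off applied to the similarities, since a cut-off can be absorbed into the component functions.

## 3. Methodology

### 3.1 The embedding error

Let $\mathcal G_s$ be the set of all functions

$$
G(D)=\beta_0+\sum_{j}f_j(X_j(D))
$$

with at most $s$ terms. The dimension $q$, the embedding, the keywords and the functions $f_j$ are unrestricted. Let $F(D)=\mathbb E[y\mid D]$ be the mean response, for example the mean log loss. We read the embedding error as the squared distance from $F$ to the additive model. Its smallest possible value is

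$$
\mathcal E_s(F)=\inf_{G\in\mathcal G_s}\mathbb E(F-G)^2. \tag{2}
$$

Every $F$ has a unique orthogonal expansion $F=\sum_{S\subseteq\mathcal W}g_S\prod_{w\in S}(x_w-\pi_w)$.

**Assumption 2.** For some $r\ge1$, we have $g_S=0$ when $|S|>r$, $|g_S|\le1$ when $|S|=r$, and

$$
V=\sum_{|S|=r}g_S^2\prod_{w\in S}\pi_w(1-\pi_w)>0. \tag{3}
$$

The bound on $g_S$ only fixes the unit of measurement. We call $F$ *pure* if also $g_S=0$ for $|S|<r$. The case $r=1$ is the indicator model that Manski et al. (2021) use as a benchmark.

Some condition on the vocabulary is needed for a lower bound, since $p$ keywords reproduce any indicator model exactly. Put $t=\max(1,s/V)$. We say that the words are *rare* if

$$
\max_w\pi_w\le\frac1\theta,\qquad\text{where}\quad \theta=\begin{cases}8t,&r=1,\\ 8\,t^{1/(r-1)},&r\ge2.\end{cases} \tag{4}
$$

### 3.2 Lower bounds: a three-step approach

The first step removes the geometry. A keyword ranks the vocabulary by similarity, and $X_j$ depends only on the first word of $D$ in that ranking. Each component is thus a real-valued decision list in the sense of Rivest (1987).

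The second step reveals a random part of the description. A keyword can then respond only to words that it ranks ahead of all the revealed ones. This is a random restriction, in the spirit of Linial et al. (1993). It already limits the variance that each keyword can explain (Theorem 1).

The third step examines the expansion of $F-G$ on a random sub-vocabulary (Theorem 2). For $r\ge2$, we arrange the coefficients in a matrix that is diagonal for $F$ and of low rank for $G$. The link between rank and the number of monomials is familiar from Buhrman & de Wolf (2001). For $r=1$ the rank is not small enough, and we use an interpolation argument adapted from Wigderson & Yehudayoff (2016). Neither argument depends on the size of the $f_j$.

### 3.3 Constructing the embedding

We place the words on a binary tree. Each keyword reads the tree from left to right, except that it reverses the order at a few levels. Signed combinations of such keywords detect a word even when other words hide it in every one of the rankings. Reversals at deep levels are seldom needed, and so the number of useful keywords grows like a count of integer partitions. This produces the squared logarithm for $r=1$.

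For $r\ge2$, we combine the trees of the different topics on a sparse grid. As in the optimised grids of Bungartz & Griebel (2004), tilting the index set removes all logarithmic factors (Theorem 3).

## 4. Analysis of Topic Interactions

Let $A_1,\dots,A_r$ be disjoint sets of words, such as words for perils and words for types of property. Fix $L\ge1$ and consider

$$
F=\prod_{l=1}^rZ_l,\qquad Z_l=\sum_{w\in A_l}g_w(x_w-\pi_w),\qquad |g_w|\le1,\qquad \sum_{w\in A_l}\pi_w\le L. \tag{5}
$$

Suppose that $\operatorname{Var}Z_l\ge\kappa L$ for each $l$ and some $\kappa>0$. Then $F$ is pure, and $\kappa^rL^r\le V\le L^r$. Put $\tau=s/L^r$, and let $R^2=1-\mathcal E_s(F)/V$ be the best achievable proportion of explained variance. When $\tau\ge1$ we have $\tau\le t\le\kappa^{-r}\tau$, so Theorems 1–3 give Table 1.

**Table 1.** Best fit to (5) under Assumption 1 and $\operatorname{Var}Z_l\ge\kappa L$. The positive constants $c$ and $K$ depend only on $r$ and $\kappa$. The lower bounds in the last two rows require (4).

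| Range | Every embedding | Constructed embedding |
|---|---|---|
| $2^r\le s\le L^r$ | $R^2\le K\tau$ | $R^2\ge c\tau$ |
| $s\ge L$, $r=1$ | $1-R^2\ge c\,e^{-K\log^2\tau}$ | $1-R^2\le Ke^{-c\log^2\tau}$ |
| $s\ge L^r$, $r\ge2$ | $1-R^2\ge c\,\tau^{-r/(r-1)}$ | $1-R^2\le K\tau^{-r/(r-1)}$ |

For example, divide the vocabulary into $r$ equal topics and take $g_w=1$ and $\pi_w=rL/p\le1/2$. Then we may take $\kappa=1/2$. For $r=1$, condition (4) holds throughout $L\le s\le p/16$, which is within a constant factor of the value $s=p$ at which the error is zero. For $r\ge2$, it holds throughout $L^r\le s\le c_rLp^{r-1}$.

## 5. Discussion

The bounds apply to every fitting procedure. If a fitted model uses at most $s$ keywords, its mean squared error on a new claim exceeds the noise variance by at least $\mathcal E_s(F)$. This holds for every training sample, even when the embedding is learned from that sample.

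They also limit what the convergence rate of Manski et al. (2021) can imply for prediction. That rate contains the factor $\gamma_2^{-2s_n}/n$, where $\gamma_2<1/2$ in Yang & Maiti (2020). It can tend to zero only if $s_n=O(\log n)$. Take the equal-frequency example above with $r=2$, fixed $L$ and $p/\log n\to\infty$. Every model with $O(\log n)$ keywords then has excess prediction error at least of order $(\log n)^{-2}$, whatever the embedding. Their theorem assumes a correctly specified model, so there is no contradiction. The bound concerns the term that the theorem leaves aside.

The need for $L^r$ keywords comes from additivity. If the $s$ rankings are chosen independently at random, with distinct positive scores, each $X_j$ identifies a uniformly chosen word of $D$. A description of $k$ words is then recovered completely, except with probability at most $ke^{-s/k}$. Thus, on the order of $k\log k$ similarities already contain the whole description. When many interactions of order $r\ge2$ matter, a change of model may achieve more than a change of embedding.

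Theorem 2 extends in two ways by conditioning. First, frequent words may be held fixed. This keeps $G$ in $\mathcal G_s$ and leaves the top-order coefficients of the other words unchanged, so the theorem applies with $V$ computed from those words alone. Second, the words may be independent only given a latent claim type. The theorem then applies to each type for which its conditions hold, and the resulting bounds can be averaged.

## 6. Concluding Remarks

For independent words, we have obtained lower bounds on the embedding error that hold for every embedding, and matching constructions for topic interactions. The constants are not optimised, and we draw no numerical conclusion for the storm data of Manski et al. (2021). The constructions show what the model can represent. We do not claim that a pre-trained embedding attains them or that the three-stage estimator finds them. For $r=1$, the best constant in the exponent remains open.

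## A. Appendix: Theory of the Embedding Error

For $C\subseteq\mathcal W$, let $Y_C(D)=1\{D\cap C=\emptyset\}$. For numbers $(u_w)$, write $u^S=\prod_{w\in S}u_w$. For a function $H$ of the description, write $\|H\|^2=\mathbb EH^2$. The *mass* of a set of words is the sum of its $\pi_w$.

### A.1 Keywords as rankings

**Lemma A.1.** *A function belongs to $\mathcal G_s$ if and only if it is a linear combination of functions $Y_C$, where each $C$ is an initial segment, possibly empty, of one of $s$ rankings of $\mathcal W$. Every such function is also an affine function of $2s$ covariates of the form (1), in dimension $2s+1$.*

*Proof.* Given a ranking $w_1,\dots,w_p$, let $J$ be the least $k$ with $w_k\in D$, and let $J=p+1$ if $D=\emptyset$. The functions $Y_{\{w_1,\dots,w_k\}}=1\{J>k\}$, for $0\le k\le p$, span all functions of $J$. If the words are ranked by decreasing similarity to $a_j$, with ties broken arbitrarily, then $X_j$ is a function of $J$. This proves necessity.

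Conversely, any non-negative scores $u_1(w),\dots,u_s(w)$ are cosines up to a common factor. To see this, scale them so that $\sum_ju_j(w)^2\le1$ for all $w$, append a coordinate that makes each vector a unit vector, and take the first $s$ coordinate vectors as keywords. With scores $u(w_k)=p+1-k$, the covariate determines $J$. This proves sufficiency.

Finally, any function of $J$ equals a constant plus $u^+(J)-u^-(J)$, where $u^\pm$ are non-increasing and vanish at $p+1$. Then $u^\pm(J)=\max_{w_k\in D}u^\pm(k)$, with the empty maximum equal to zero. Hence each is a multiple of a covariate (1). ∎

In particular, linear component functions suffice for all our upper bounds, at the price of doubling $s$. We will also use

$$
\mathcal G_s+\mathcal G_{s'}\subseteq\mathcal G_{s+s'},\qquad Y_C\in\mathcal G_1,\qquad Y_C\,\mathcal G_s\subseteq\mathcal G_s. \tag{A.1}
$$

For the last inclusion, note that $Y_CY_{C'}=Y_{C\cup C'}$, and move the words of $C$ to the front of each ranking.

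### A.2 Lower bounds

Write $D=D'\cup D''$, where $D'$ and $D''$ are independent and each contains the words independently with probabilities $\rho_w=1-\sqrt{1-\pi_w}$. Define

$$
\omega_w=\frac{\rho_w}{1-\rho_w},\qquad \xi_w=\frac{1\{w\notin D''\}}{1-\rho_w}-1.
$$

Since $\pi_w\le1/2$, we have $\pi_w/2\le\rho_w\le\omega_w\le\pi_w$. The $\xi_w$ are independent, with mean zero and variance $\omega_w$. Every function $H$ therefore has an expansion with

$$
H(D'\cup D'')=\sum_S\hat H(S)\,\xi^S,\qquad \sum_S\omega^S\,\mathbb E\hat H(S)^2=\|H\|^2, \tag{A.2}
$$

where the coefficients $\hat H(S)$ depend on $D'$. Expanding $\prod_{w\in C}(1+\xi_w)$ gives

$$
\hat Y_C(S)=Y_C(D')\,(1-\rho)^C\,1\{S\subseteq C\}. \tag{A.3}
$$

Fix $G\in\mathcal G_s$ together with its $s$ rankings. Let $P_j$ be the largest initial segment of ranking $j$ that is disjoint from $D'$.

**Lemma A.2.** *Under Assumptions 1 and 2, the following hold.*

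*(a) $\hat G(S)=\sum_C\lambda_C1\{S\subseteq C\}$, where the $\lambda_C$ depend on $D'$, and each $C$ in the sum is an initial segment of some ranking $j$ with $C\subseteq P_j$.*

*(b) For every $j$ and $k\ge1$, we have $\sum_{|S|=k}\omega^S\,\mathbb P(S\subseteq P_j)\le1$.*

*(c) $\hat F(S)=0$ for $|S|>r$, and $|\hat F(S)|\le1$ for $|S|=r$. Moreover, $\sum_{|S|=r}\omega^S\,\mathbb E\hat F(S)^2\ge2^{-r}V$.*

*Proof.* Part (a) follows from Lemma A.1 and (A.3).

For (b), let $C$ be the shortest initial segment of ranking $j$ that contains $S$. Then

$$
\omega^S\,\mathbb P(S\subseteq P_j)=\rho^S(1-\rho)^{C\setminus S}.
$$

This is the probability that the first $k$ words of $D'$ in ranking $j$ are exactly those of $S$. These events are disjoint for different $S$.

For (c), substitute $x_w=1-Y_{\{w\}}$. This writes $F$ as a combination of functions $Y_C$ with $|C|\le r$, in which the coefficient is $(-1)^rg_C$ when $|C|=r$. By (A.3), $\hat F(S)=0$ for $|S|>r$, and

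$$
\hat F(S)=(-1)^rg_SY_S(D')(1-\rho)^S\qquad\text{for }|S|=r.
$$

Hence $\omega^S\mathbb E\hat F(S)^2=g_S^2\rho^S(1-\pi)^S$ for $|S|=r$. Now use $\rho_w\ge\pi_w/2$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, if $F$ is pure, then $\mathcal E_s(F)\ge V-4^rs$.*

The theorem says that the explained variance is at most $4^r$ per keyword, however the keywords cooperate. It does not require the words to be rare.

*Proof.* We have

$$
\mathbb E\Big[G\prod_{w\in S}(x_w-\pi_w)\Big]=(-1)^{|S|}\pi^S\,\mathbb E\hat G(S).
$$

Indeed, for $G=Y_C$ both sides equal $(-1)^{|S|}\pi^S(1-\pi)^C1\{S\subseteq C\}$, and both sides are linear in $G$.

By Lemma A.2(a), $\hat G(S)=0$ unless $S\subseteq P_j$ for some $j$. The Cauchy–Schwarz inequality, (A.2) and Lemma A.2(b) now give

$$
|\mathbb EFG|\le2^r\,\mathbb E\sum_{|S|=r}\omega^S|\hat G(S)|
\le2^r\Big(\sum_{j=1}^s\sum_{|S|=r}\omega^S\,\mathbb P(S\subseteq P_j)\Big)^{1/2}\|G\|\le2^r\sqrt s\,\|G\|.
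$$

Therefore $\|F-G\|^2\ge V-2^{r+1}\sqrt s\,\|G\|+\|G\|^2\ge V-4^rs$. ∎

The next lemma is a polynomial form of the partial identification argument of Wigderson & Yehudayoff (2016). We include a proof for completeness.

**Lemma A.3.** *Let $\mathcal A\subseteq\{0,1\}^B$ have $M$ points, and let $a\in\mathcal A$. There is a multilinear polynomial that equals one at $a$ and zero on the rest of $\mathcal A$, has degree at most $\log_2M$, and has coefficients of total absolute value at most $(2M)^{\log_2M}$.*

*Proof.* We use induction on $M$. For $M=1$, take the constant one. For $M\ge2$, call a point *minor* if, in some coordinate $w$, at most $M/2$ points of $\mathcal A$ agree with it. For a minor point, apply the induction hypothesis to those points, multiply by $z_w$ or $1-z_w$ as appropriate, and replace $z_w^2$ by $z_w$. The result has degree at most $\log_2M$ and total absolute value at most $2M^{\log_2M-1}$.

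Two distinct points differ in some coordinate, so at most one point is not minor. For that point, take one minus the sum of the other $M-1$ polynomials. Its total absolute value is at most $2M^{\log_2M}\le(2M)^{\log_2M}$. ∎

**Theorem 2.** *Suppose that Assumptions 1 and 2 and condition (4) hold, and let $t=\max(1,s/V)$.*

*(a) If $r\ge2$, then $\mathcal E_s(F)\ge\frac12\,144^{-r}\,V\,t^{-r/(r-1)}$.*

*(b) If $r=1$, then $\mathcal E_s(F)\ge V\,2^{-16\log_2^2(8t)}$.*

*(c) For any $r\ge1$, if $G$ is an affine function of $s$ indicators $Y_C$, then $\|F-G\|^2\ge144^{-r}V/t$.*

Parts (a) and (b) limit every additive model in the similarities. Part (c) gives a stronger limit when the similarities are reduced to binary covariates.

*Proof.* Fix $G$ and put $H=F-G$. Independently of $D'$ and $D''$, form a set $\Gamma$ by including each word independently with probability $\theta\omega_w$. This is at most one by (4). Let $N=\sum_j|\Gamma\cap P_j|$. Since $\theta\ge1$, Lemma A.2 and (A.2) give

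$$
\mathbb EN\le\theta s,\qquad
\mathbb E\sum_{S\subseteq\Gamma,\,|S|=r}\hat F(S)^2\ge(\theta/2)^rV,\qquad
\mathbb E\sum_{S\subseteq\Gamma,\,|S|\le k}\hat H(S)^2\le\theta^k\|H\|^2. \tag{A.4}
$$

*Parts (a) and (c).* Index rows and columns by the $r$-element subsets of $\Gamma$, and put $M_H(S,T)=\hat H(S\cup T)$. Define $M_F$ and $M_G$ in the same way. By Lemma A.2(c), $M_F$ is diagonal, with entries bounded by one. Let $\Pi$ be the orthogonal projection onto the row space of $M_G$. In the Frobenius norm,

$$
\|M_H\|_{\rm Fr}^2\ge\|M_F(I-\Pi)\|_{\rm Fr}^2=\|M_F\|_{\rm Fr}^2-\|M_F\Pi\|_{\rm Fr}^2\ge\|M_F\|_{\rm Fr}^2-\operatorname{rank}M_G.
$$

A set of at most $2r$ words can be written as $S\cup T$ in at most $3^{2r}$ ways. Taking expectations and using (A.4), we obtain

$$
9^r\theta^{2r}\|H\|^2\ge(\theta/2)^rV-\mathbb E\operatorname{rank}M_G. \tag{A.5}
$$

By Lemma A.2(a), $M_G=\sum_C\lambda_Cu_Cu_C^T$, where $u_C(S)=1\{S\subseteq C\}$. The vector $u_C$ depends only on $C\cap\Gamma$, and it is zero when that set is empty. Ranking $j$ contributes at most $|\Gamma\cap P_j|$ different non-empty sets $C\cap\Gamma$. Hence $\operatorname{rank}M_G\le N$.

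For $r\ge2$ we have $\theta^{r-1}=8^{r-1}t\ge2^{r+1}s/V$, and so $\mathbb EN\le\frac12(\theta/2)^rV$. Then (A.5) gives $\|H\|^2\ge\frac12(18\theta)^{-r}V$, which is (a).

In (c), the rank is at most $s$. Repeat the argument with $4t^{1/r}$ in place of $\theta$, which is allowed because it lies between $1$ and $\theta$. Inequality (A.5) becomes $144^rt^2\|H\|^2\ge2^rtV-s\ge tV$.

*Part (b).* Here $\theta=8t$. Call $u\in\Gamma$ *good* if it is not the first word of $\Gamma$ in any ranking and it belongs to at most $\theta$ of the sets $P_j$. At most $s+N/\theta$ words of $\Gamma$ are not good. By (A.4) and $|\hat F(\{u\})|\le1$,

$$
\mathbb E\sum_{u\text{ good}}\hat F(\{u\})^2\ge\theta V/2-2s\ge V. \tag{A.6}
$$

Fix a good word $u$. For each $j$ with $u\in P_j$, take the first word of $\Gamma$ in ranking $j$, and let $B$ be the set of words so obtained. Then $|B|\le\theta$ and $u\notin B$.

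Consider a set $C$ in Lemma A.2(a) that contains $u$. It is an initial segment of one of these rankings, so $C\cap B\ne\emptyset$. There are at most $\theta$ such rankings, and each gives at most $|B|$ different non-empty intersections with $B$. Together with the empty set, these intersections therefore form a family of at most $2\theta^2$ subsets of $B$.

Put $k=\log_2(2\theta^2)$, and apply Lemma A.3 to this family at the empty set. We obtain coefficients $Q_T$, for $T\subseteq B$, that vanish when $|T|>k$ and satisfy

$$
Q_\emptyset=1,\qquad \sum_T|Q_T|\le(4\theta^2)^k,\qquad \sum_{T\subseteq C\cap B}Q_T=0\quad\text{for each such }C.
$$

Lemma A.2(a) gives

$$
\sum_TQ_T\,\hat G(T\cup\{u\})=\sum_{C\ni u}\lambda_C\sum_{T\subseteq C\cap B}Q_T=0.
$$

By Lemma A.2(c), the corresponding sum for $F$ equals $\hat F(\{u\})$. Subtracting, we find

$$
\hat F(\{u\})^2=\Big(\sum_TQ_T\,\hat H(T\cup\{u\})\Big)^2\le(4\theta^2)^{2k}\sum_{u\in S\subseteq\Gamma,\ |S|\le k+1}\hat H(S)^2.
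$$

Sum over the good words. Each $S$ is counted at most $k+1$ times, so (A.4) and (A.6) yield

$$
V\le(k+1)(4\theta^2)^{2k}\theta^{k+1}\|H\|^2.
$$

Let $\ell=\log_2\theta\ge3$, so that $k=2\ell+1$. Using $k+1\le2^k$, the binary logarithm of the factor multiplying $\|H\|^2$ is at most $10\ell^2+16\ell+5\le16\ell^2$. This proves (b). ∎

### A.3 Constructions

Consider a finite binary tree of sets of words, called *cells*. The root has level zero. Each internal cell is the disjoint union of a left and a right child, either of which may be empty.

For a set $U$ of levels, let $\prec_U$ be the depth-first ranking that visits a right child before its left sibling exactly when their level is in $U$. Words within a leaf keep a fixed order, and words outside the root come last.

For a cell $\alpha$, let $I_\alpha$ be the set of levels at which the path from the root to $\alpha$ enters a right child. For $l\in I_\alpha$, let $\sigma_l$ be the left sibling of that child. The sets $\sigma_l$ are disjoint from each other and from $\alpha$. Put

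$$
T_\alpha=\{l\in I_\alpha:D\cap\sigma_l\ne\emptyset\},\qquad C(\alpha,U)=\bigcup_{l\in I_\alpha\setminus U}\sigma_l.
$$

When $U\subseteq I_\alpha$, the words ranked before $\alpha$ by $\prec_U$ are exactly those of $C(\alpha,U)$. For $T\subseteq I_\alpha$,

$$
1\{T_\alpha=T\}=\prod_{l\in I_\alpha\setminus T}Y_{\sigma_l}\prod_{l\in T}(1-Y_{\sigma_l})=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,Y_{C(\alpha,U)}. \tag{A.7}
$$

This identity is useful because the same rankings $\prec_U$ serve all the cells at once.

**Lemma A.4.** *Under Assumption 1, let $Z=\sum_{w\in A}g_w(x_w-\pi_w)$, where $|g_w|\le1$ and $A$ has mass at most $L$, with $L\ge1$. There are functions $\Delta_i$ and $\Delta_{i,m}$ of $D\cap A$, for integers $i,m\ge0$, and an absolute constant $K$, such that:*

*(a) $Z=\sum_i\Delta_i$, with finitely many non-zero terms, and $\|\Delta_i\|^2\le KL2^{-i}$;*

*(b) $\Delta_i$ is a linear combination of at most $KL2^i$ functions $Y_C$;*

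*(c) $\Delta_{i,m}$ uses at most $4Le^{2\sqrt m}$ keywords, and $\|\Delta_i-\Delta_{i,m}\|^2\le KL2^{-i-m/4}$.*

*Proof.* **The tree.** Sort the words by $g_w$ and give them consecutive intervals of lengths $\pi_w$, starting at zero. A cell of level $i$ consists of the words whose midpoints lie in $[k2^{-i},(k+1)2^{-i})$, for $0\le k<2^i\lceil L\rceil$. There are $\lceil L\rceil\le2L$ roots. If a cell has at least two words, the distance between its extreme midpoints is at least half its mass. Such a cell of level $i$ therefore has mass at most $2^{1-i}$.

Let $g_\alpha$ be the weight of the first word of $\alpha$, or zero if $\alpha$ is empty, and set

$$
Z^{(i)}=\sum_{\alpha\text{ of level }i}g_\alpha(1-Y_\alpha).
$$

For large $i$, this equals $\sum_wg_wx_w$. Let $\Delta_0$ be the centred version of $Z^{(0)}$, and let $\Delta_{i+1}$ be the centred version of $Z^{(i+1)}-Z^{(i)}$. This gives (b) and the identity in (a). Take $\Delta_{0,m}=\Delta_0$. It uses at most $2L$ keywords and has variance at most $L$, so the claims for index zero hold.

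**The increments.** Fix $i\ge0$. We have $Z^{(i+1)}-Z^{(i)}=\sum_\alpha\psi_\alpha$, where $\alpha$ runs over the cells of level $i$ and, for children $\alpha'$ and $\alpha''$,

$$
\psi_\alpha=g_{\alpha'}(1-Y_{\alpha'})+g_{\alpha''}(1-Y_{\alpha''})-g_\alpha(1-Y_\alpha).
$$

If $\alpha$ has at most one word, then $\psi_\alpha=0$. We omit these cells from now on.

Let $o_\alpha$ be the difference between the largest and smallest weights in $\alpha$. Then $|\psi_\alpha|$ is zero if $D$ misses $\alpha$, at most $o_\alpha$ if $D$ meets exactly one child, and at most $3$ if it meets both. Thus $\mathbb E\psi_\alpha^2\le2^{1-i}o_\alpha^2+9\cdot4^{-i}$. Sorting ensures that $\sum_\alpha o_\alpha\le2$. Summing over the cells within one root gives

$$
\sum_\alpha\mathbb E\psi_\alpha^2\le17\cdot2^{-i}. \tag{A.8}
$$

Put $h_\alpha=\sum_{l\in T_\alpha}l$. Define $\Delta_{i+1,m}$ to be the centred version of $\sum_\alpha\psi_\alpha1\{h_\alpha\le m\}$, with the sum taken over all roots.

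**The number of keywords.** By (A.7), $\psi_\alpha1\{h_\alpha\le m\}$ is a combination of functions $\psi_\alpha Y_C$, where $C=C(\alpha,U)$, $U\subseteq I_\alpha$ and $\sum_{l\in U}l\le m$. Each of these is in turn a combination of

$$
Y_C,\qquad Y_{C\cup\alpha'},\qquad Y_{C\cup\alpha''},\qquad Y_{C\cup\alpha}.
$$

All four sets are initial segments of $\prec_U$ or $\prec_{U\cup\{i+1\}}$. For $m\ge1$, the number of sets of positive integers with sum at most $m$ is at most

$$
e^{\sqrt m}\prod_{l\ge1}\big(1+e^{-l/\sqrt m}\big)\le e^{2\sqrt m}.
$$

For $m=0$ there is one such set. Two rankings for each set and each root give at most $4Le^{2\sqrt m}$ keywords.

**The error.** Every ancestor of $\alpha$ has at least two words. Hence $\sigma_l$ has mass at most $2^{2-l}$, and the root has mass at most $2$. By independence,

$$
\mathbb E2^{h_\alpha/2}\le\prod_{l\ge1}(1+2^{2-l/2})<\infty,\qquad\text{so}\qquad\mathbb P(h_\alpha>m)\le K2^{-m/2}.
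$$

Let $n_\alpha$ count the words of $D$ that lie in the root of $\alpha$ but outside $\alpha$. Then $\mathbb E(1+n_\alpha)^2\le11$, and $(n_\alpha,h_\alpha)$ is independent of $\psi_\alpha$. For each $\alpha$, at most $1+n_\alpha$ of the cells of level $i$ in its root meet $D$. Summing within one root, two applications of the Cauchy–Schwarz inequality and (A.8) give

$$
\mathbb E\Big(\sum_\alpha\psi_\alpha1\{h_\alpha>m\}\Big)^2\le\sum_\alpha\mathbb E\psi_\alpha^2\;\mathbb E\big[(1+n_\alpha)1\{h_\alpha>m\}\big]\le K2^{-i-m/4}.
$$

Different roots are independent, so their variances add. This proves (c). The same calculation with $m=-1$, when every indicator equals one, proves the bound in (a). ∎

**Theorem 3.** *Under Assumption 1, let $F$ be given by (5). There are absolute constants $c,K>0$, and constants $K_r$ depending only on $r$, such that the following hold.*

*(a) If $r=1$ and $s\ge L$, then $\mathcal E_s(F)\le KL\exp\{-c\log^2(s/L)\}$.*

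*(b) If $r\ge2$ and $s\ge L^r$, then $\mathcal E_s(F)\le K_rL^r(L^r/s)^{r/(r-1)}$.*

*(c) If $\operatorname{Var}Z_l\ge\kappa L$ for every $l$, and $2^r\le s\le L^r$, then $\mathcal E_s(F)\le V-\frac12(\kappa^2/96)^rs$.*

These bounds do not depend on the size of the vocabulary, and they do not require the words to be rare.

*Proof. Part (a).* Take $G=\sum_{i\le m}\Delta_{i,m}$. It uses at most $4L(m+1)e^{2\sqrt m}\le4Le^{3\sqrt m}$ keywords. By Lemma A.4 and the triangle inequality,

$$
\|F-G\|\le K\sqrt L\Big(\sum_{i\le m}2^{-i/2-m/8}+\sum_{i>m}2^{-i/2}\Big)\le K'\sqrt L\,2^{-m/8}.
$$

For $s\ge4L$, choose $m=\lfloor\frac19\log^2(s/(4L))\rfloor$. For $L\le s<4L$, choose $G=0$. Adjusting the constants gives (a).

*Part (b).* Apply Lemma A.4 to each topic, so that

$$
F=\sum_{\mathbf i}\prod_{l=1}^r\Delta^{(l)}_{i_l},\qquad \mathbf i=(i_1,\dots,i_r).
$$

Write $|\mathbf i|=\sum_li_l$ and $i^*=\max_li_l$. Fix an integer $\nu\ge0$, and define the integers

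$$
\delta=(2r-1)\nu-2|\mathbf i|+i^*,\qquad b=ri^*-|\mathbf i|\ge0.
$$

Solving these equations gives

$$
|\mathbf i|=r\nu+\frac{b-r\delta}{2r-1},\qquad |\mathbf i|-i^*=(r-1)\nu-\eta,\qquad\text{where }\ \eta=\frac{b+(r-1)\delta}{2r-1}. \tag{A.9}
$$

The pair $(b,\delta)$ determines $i^*$, and $0\le i^*-i_l\le b$ for each $l$. Hence at most $(b+1)^r$ indices share a given pair.

Form $G$ as follows. Discard the terms with $\delta<0$. In each remaining term, choose one factor with $i_l=i^*$ and replace it by $\Delta^{(l)}_{i^*,4\delta}$.

Expand the other $r-1$ factors by Lemma A.4(b). By (A.1) and (A.9), a retained term uses at most

$$
K_rL^r\,2^{|\mathbf i|-i^*}e^{4\sqrt\delta}=K_rL^r\,2^{(r-1)\nu}\,2^{-\eta}e^{4\sqrt\delta}
$$

keywords. Since $r\ge2$, the series $\sum_{b,\delta\ge0}(b+1)^r2^{-\eta}e^{4\sqrt\delta}$ converges. Thus $G$ uses at most $K_r'L^r2^{(r-1)\nu}$ keywords.

The topics are independent, so the norm of a product is the product of the norms. The squared error of a retained term is therefore at most

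$$
K_rL^r2^{-|\mathbf i|-\delta}=K_rL^r2^{-r\nu}\,2^{-\eta}.
$$

The squared norm of a discarded term is at most

$$
K_rL^r2^{-|\mathbf i|}=K_rL^r2^{-r\nu}\,2^{-(b+r|\delta|)/(2r-1)}.
$$

In both cases the square roots, multiplied by $(b+1)^r$, are summable over the relevant pairs $(b,\delta)$. The triangle inequality gives $\|F-G\|^2\le K_r''L^r2^{-r\nu}$.

Choose the largest $\nu\ge0$ with $K_r'L^r2^{(r-1)\nu}\le s$. If there is none, take $G=0$ and use $\|F\|^2\le L^r$. This proves (b).

*Part (c).* Divide $A_l$ into non-empty groups of mass at most one, on each of which the weights are all non-negative or all negative. Since $\pi_w\le1/2$, filling the groups one at a time produces at most $2L+2\le4L$ of them.

For a group $\alpha$, put $\mu_\alpha=\sum_{w\in\alpha}|g_w|\pi_w$ and $y_\alpha=\mathbb EY_\alpha$, and let $\tilde Y_\alpha$ be the standardised version of $Y_\alpha$. The inequality $1-\pi\ge4^{-\pi}$ on $[0,1/2]$ gives $y_\alpha\ge1/4$. Therefore

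$$
(\mathbb EZ_l\tilde Y_\alpha)^2=\frac{y_\alpha}{1-y_\alpha}\,\mu_\alpha^2\ge\frac{\mu_\alpha^2}3.
$$

Also $\sum_\alpha\mu_\alpha\ge\operatorname{Var}Z_l\ge\kappa L$. By the Cauchy–Schwarz inequality, these squared coefficients sum to at least $\kappa^2L/12$ within each topic.

The products $\prod_l\tilde Y_{\alpha_l}$, with one group from each topic, are orthonormal. There are at most $(4L)^r$ of them, and the squared coefficients of $F$ on them sum to at least $(\kappa^2L/12)^r$. By (A.1), each product uses at most $2^r$ keywords. Project $F$ onto the $\lfloor s/2^r\rfloor$ products with the largest squared coefficients, or onto all of them if there are fewer. Since $1\le\lfloor s/2^r\rfloor\le(4L)^r$, the explained variance is at least

$$
\lfloor s/2^r\rfloor\,(\kappa^2/48)^r\ge\tfrac12(\kappa^2/96)^rs.\qquad∎
$$
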